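# A short proof of the rank-1 equivalence property for tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Feng, Huang, and Suykens showed that a tensor of order $d$ is rank-1 exactly when $\lceil\log_2 d\rceil$ suitably chosen balanced unfoldings are rank-1. They also showed that fewer unfoldings never suffice when all dimensions exceed one. This paper gives a short, self-contained proof of both statements, for $d\ge2$ and over any field. The tensor is compared with the outer product of its fibers through a nonzero entry, and a single $2\times2$ minor rules out a first disagreement between the two. No singular value decomposition, rank inequality, or induction on the order is needed. The argument applies to every family of unfoldings that separates each pair of modes, including the family in the original theorem.

**Key words.** higher order tensor, balanced unfolding, rank-1 equivalence property, separating system

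**AMS subject classifications.** 15A69, 15A03

## 1. Introduction

Many optimization problems have a rank-1 tensor as their variable. The basic example, for a real tensor $\mathcal A$ of order $d$, is

$$\max\ \langle \mathcal A,\,x_1\circ\cdots\circ x_d\rangle\quad\text{s.t.}\quad \|x_1\|=\cdots=\|x_d\|=1, \tag{1.1}$$

which is NP-hard for $d\ge3$ [5]. Matrix relaxations of (1.1) become available once the rank-1 constraint is expressed through unfoldings. For symmetric tensors of even order, Jiang, Ma, and Zhang [6] showed that one balanced unfolding is enough.

Yang, Feng, Huang, and Suykens [13] treated general tensors. Their main theorem, the *rank-1 equivalence property*, has two parts. First, $\lceil\log_2 d\rceil$ specific balanced unfoldings decide whether a tensor is rank-1 [13, Theorem 3.3 and Corollary 3.5]. Second, if all dimensions exceed one, no smaller family of unfoldings does so [13, Theorem 3.7]. Their proof of the first part settles order four by singular value decompositions (SVDs), extends this to blocks of modes, and reaches the orders $2^n$ by induction. They also point out a derivation from a rank inequality of Carlini and Kleppe [1, Theorem 8].

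Another known route is the principle that two factorizations of one object yield a factorization along the common refinement of their partitions. It appears in [4, Lemmas 5 and 6] and [12, Lemma S1] for quantum states, and in [8, Theorem 1] for probability distributions. Related tools are the variable-disjoint factorization of multilinear polynomials [11] and Mitchison's cumulant criterion for separability [9, Theorem III.1]. The latter is closest in spirit to our argument, since it also works relative to one nonzero entry.

In this work the equivalence is proved directly from the entries. The candidate factors are read off from the tensor at the outset, and one chain of three equalities shows that they are correct. The only property required of the unfoldings is that each pair of modes is split by at least one of them. Choosing few such unfoldings is then a matter of assigning distinct binary words to the modes.

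The ingredients are classical. Recovering a rank-1 matrix from one row and one column is the simplest case of the skeleton decomposition [2]. The description of rank-1 tensors by quadratic equations is well known [3]. Separating families and their binary coding go back to Rényi [10]; see also Katona [7]. That separation suffices can also be deduced from [1] or from the refinement principle, so the contribution here is the short proof and not that statement. None of the results cited above is used in our proofs.

Section 2 fixes notation. Section 3 chooses the unfoldings, proves the equivalence, and proves optimality. Section 4 contains concluding remarks.

## 2. Notations and multilinear algebra

Throughout, $\mathbb F$ is any field (in [13], $\mathbb F=\mathbb R$), $d\ge2$, and $f(d):=\lceil\log_2 d\rceil$.

**Tensors and outer product.** The entry of $\mathcal X\in\mathbb F^{N_1\times\cdots\times N_d}$ at the multi-index $i=(i_1,\dots,i_d)$ is written $\mathcal X(i)$. The outer product $x_1\circ\cdots\circ x_d$ has entries $x_1(i_1)\cdots x_d(i_d)$. A tensor is *rank-1* if it is a nonzero outer product, and $\boldsymbol{\mathcal X}_d$ denotes the set of such tensors.

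**Cuts and unfoldings.** A *cut* $[\mu;\nu]$ is a pair of disjoint sets whose union is the set of modes $\{1,\dots,d\}$. It is *balanced* if $\operatorname{card}(\mu)=\lfloor d/2\rfloor$. The *unfolding* $X_{[\mu;\nu]}$ is the matrix with entry $\mathcal X(i)$ in row $(i_k)_{k\in\mu}$ and column $(i_k)_{k\in\nu}$. As in [13], let

$$\boldsymbol{\mathcal X}_{d,[\mu;\nu]}:=\{\mathcal X\mid \operatorname{rank}(X_{[\mu;\nu]})=1\}.$$

Grouping the factors of an outer product into those in $\mu$ and those in $\nu$ gives

$$\boldsymbol{\mathcal X}_d\subseteq\boldsymbol{\mathcal X}_{d,[\mu;\nu]}\quad\text{for every cut }[\mu;\nu]. \tag{2.1}$$

**The first row and column.** A matrix $M=uv^T$ satisfies $M_{pq}M_{11}=M_{p1}M_{1q}$, because both sides equal $u_pv_qu_1v_1$. Let $i^\mu$ be the multi-index obtained from $i$ by resetting every coordinate outside $\mu$ to $1$. For an unfolding, the matrix identity reads

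$$\mathcal X(i)=\mathcal X(i^\mu)\,\mathcal X(i^\nu)\quad\text{if }\mathcal X\in\boldsymbol{\mathcal X}_{d,[\mu;\nu]}\text{ and }\mathcal X(1,\dots,1)=1. \tag{2.2}$$

## 3. The rank-1 equivalence property

We first exhibit $f(d)$ balanced cuts that separate the modes. We then prove that separation gives the equivalence, and finally that it is necessary when all dimensions exceed one.

### 3.1. Choosing the balanced-unfolding matrices

**Definition 3.1** (separating family). A cut $[\mu;\nu]$ *separates* two modes if one lies in $\mu$ and the other in $\nu$. A family of cuts is *separating* if any two distinct modes are separated by some member.

**Lemma 3.2.** *There is a separating family of $f(d)$ balanced cuts.*

*Proof.* List the $2^{f(d)}\ge d$ binary words of length $f(d)$ in complementary pairs $w_1,\overline{w}_1,w_2,\overline{w}_2,\dots$, and assign the first $d$ of them to the modes $1,\dots,d$. For $1\le j\le f(d)$, let $\mu_j$ consist of the modes whose $j$th bit differs from that of mode $d$, and let $\nu_j$ consist of the rest.

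The words are distinct, so the family is separating. Each complementary pair puts exactly one mode in $\mu_j$. If $d$ is odd, the unpaired mode $d$ lies in $\nu_j$. Hence $\operatorname{card}(\mu_j)=\lfloor d/2\rfloor$. ∎

For $d=5$, the words $000,111,001,110,010$ give the cuts $[2,4;1,3,5]$, $[1,3;2,4,5]$, and $[2,3;1,4,5]$.

The theorem in [13] is stated for the cuts produced by [13, Algorithm 1], which we recall. Let $n=f(d)$. The first cut is $[B_1;B_2]$, where the blocks $B_1,B_2$ are the two halves of $\{1,\dots,2^n\}$. In each of the $n-1$ further rounds, every current block $B_k$, $1\le k\le2h$, is halved into $B_k'$ and $B_k''$. The next cut is

$$[\,B'_{h+1},B''_1,\dots,B'_{2h},B''_h\ ;\ B'_1,B''_{h+1},\dots,B'_h,B''_{2h}\,],$$

and the halves, in this order, become the new blocks. If $d<2^n$, the modes occupy $d$ of the $2^n$ positions, and the unused positions are deleted from all cuts.

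**Lemma 3.3.** *These $f(d)$ cuts form a separating family, whichever positions the modes occupy.*

*Proof.* Any two modes start in the common block $\{1,\dots,2^n\}$ and end in different singleton blocks. In the round in which they part, they lie in the two halves of one block, and those halves are placed on opposite sides of the cut. ∎

### 3.2. The equivalence property

**Theorem 3.4** (the equivalence property). *If the cuts $[\mu_j;\nu_j]$, $1\le j\le m$, form a separating family, then*

$$\boldsymbol{\mathcal X}_d=\bigcap_{j=1}^m\boldsymbol{\mathcal X}_{d,[\mu_j;\nu_j]}. \tag{3.1}$$

*Proof.* One inclusion is (2.1). For the other, let $\mathcal X$ lie in the intersection. It is nonzero, so after scaling and relabeling the indices within each mode, we may assume $\mathcal X(1,\dots,1)=1$. Put

$$x_k(p):=\mathcal X(1,\dots,1,p,1,\dots,1)\quad(p\text{ in position }k),\qquad \mathcal Y:=x_1\circ\cdots\circ x_d.$$

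Call the number of coordinates of a multi-index that differ from $1$ its *weight*. Since $x_k(1)=1$ for all $k$, the tensors $\mathcal X$ and $\mathcal Y$ agree at all multi-indices of weight at most one.

Suppose $\mathcal X(i)\ne\mathcal Y(i)$, with $i$ of least possible weight. Then $i_s\neq1$ and $i_t\ne1$ for two distinct modes $s,t$, and some cut $[\mu;\nu]$ of the family separates them. Both $i^\mu$ and $i^\nu$ have smaller weight than $i$. Applying (2.2) to $\mathcal X$ and to the rank-1 tensor $\mathcal Y$ gives

$$\mathcal X(i)=\mathcal X(i^\mu)\,\mathcal X(i^\nu)=\mathcal Y(i^\mu)\,\mathcal Y(i^\nu)=\mathcal Y(i),$$

a contradiction. Hence $\mathcal X=\mathcal Y$ is rank-1. ∎

Together with Lemmas 3.2 and 3.3, this yields the first part of the theorem of [13].

**Corollary 3.5** (cf. Theorem 3.3 and Corollary 3.5 of [13]). *A tensor of order $d\ge2$ is rank-1 if and only if its $\lceil\log_2 d\rceil$ balanced unfoldings along the cuts of Lemma 3.2 are rank-1. The same holds for the $\lceil\log_2 d\rceil$ unfoldings generated by* [13, Algorithm 1].

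*Remark* 3.1. The proof in [13] and the refinement arguments proceed through factorizations into progressively finer groups of modes. The derivation from [1] proceeds through the ranks of further unfoldings. Each therefore needs a result that combines cuts, which is then iterated. The proof above has no such intermediate result. For each entry it uses one given cut and one $2\times2$ minor.

### 3.3. The number $\lceil\log_2 d\rceil$ is optimal

The cuts in this subsection need not be balanced.

**Theorem 3.6** (cf. Theorem 3.7 of [13]). *Assume $N_k\ge2$ for all $k$. If the cuts $[\mu_j;\nu_j]$, $1\le j\le m$, do not form a separating family, then*

$$\boldsymbol{\mathcal X}_d\subsetneq\bigcap_{j=1}^m\boldsymbol{\mathcal X}_{d,[\mu_j;\nu_j]}.$$

*In particular, this holds for every family of $m<\lceil\log_2 d\rceil$ cuts.*

*Proof.* Let $s\ne t$ be modes that no cut of the family separates. Let $\mathcal X$ have exactly two nonzero entries, both equal to $1$. One is at $(1,\dots,1)$, and the other is at the multi-index with $2$ in positions $s,t$ and $1$ elsewhere.

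In each $X_{[\mu_j;\nu_j]}$ these two entries share a row or a column, so the rank is one. In the unfolding with $\mu=\{s\}$ they share neither, so the rank is two. By (2.1), $\mathcal X\notin\boldsymbol{\mathcal X}_d$, and the inclusion is strict.

Finally, if $m<\lceil\log_2 d\rceil$, then $2^m<d$. Record for each mode its side in each of the $m$ cuts. Two modes must have the same record, so the family is not separating. ∎

The last step is the counting argument of [13, Lemma 3.8] in pigeonhole form, and $\mathcal X$ is an explicit instance of the obstruction used there.

## 4. Conclusions and remarks

Both parts of the rank-1 equivalence property of [13] were proved for all $d\ge2$ and over any field, using only the identity (2.2) and binary labels for the modes. When all dimensions exceed one, Theorems 3.4 and 3.6 also identify every admissible choice of unfoldings: (3.1) holds if and only if the cuts separate each pair of modes. The pattern of exchanges in [13, Algorithm 1] thus matters for the equivalence only in that it produces a separating family.
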